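\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Ob}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\sw}{\mathrm{sw}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Strategyproof Knapsack Voting with Indivisible Projects\\ of Arbitrary Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knapsack voting is known to be strategyproof when projects are divisible or all have the same cost. We consider Participatory Budgeting with indivisible projects, arbitrary costs and a hard budget, where a voter's utility is the number of her approved projects that are funded.

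When every voter's approved set fits in the budget, we give a polynomial-time randomized mechanism that is strategyproof in expectation and whose expected utilitarian welfare is at least $1/8$ of the optimum. It compares each project with a price computed only from the voters who do not approve it, and it may leave money unspent. A sincere ballot maximizes the funding probability of all its projects at once. Randomization is necessary: with $m$ projects, deterministic strategyproof mechanisms lose a factor $\Omega(\sqrt m)$. It is also necessary to look beyond vote totals: the best strategyproof mechanisms that use only these totals, as score voting does, lose a factor $\Theta(\log m)$.

For $n$ voters with unrestricted approval ballots, we give a mechanism that is strategyproof in expectation and loses a factor $O(\log\log nm)$.
\end{abstract}

\section{Introduction}

A central task of social choice is to reach good collective decisions from reports that the participants are free to distort. Participatory Budgeting is a prominent case. A city lists projects with their costs, residents vote, and a set of projects is funded within a fixed budget~\cite{AS,RSM}.

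In \emph{knapsack voting}~\cite{Goel}, each resident approves a set of projects that the city could afford, and the most approved projects are funded. One of its main attractions is \emph{strategyproofness}: no voter gains by misreporting. This guarantee assumes that projects can be funded in part or that all costs are equal. In practice costs differ widely, and half a bridge is of no use. Cohen, Cordeiro, Dardilhac and Glaser~\cite{CCDG} showed that, with unequal costs, maximizing the total number of satisfied approvals is manipulable. They then built a family of strategyproof rules for equal costs, based on \emph{score voting}, and mentioned approximation algorithms as a direction for research.

We ask how much welfare strategyproofness must cost in their model once costs are arbitrary. The difficulty is that a voter may withdraw her support from an expensive project that she likes, in order to release money for several cheap ones that she also likes. A standard remedy is to group the $m$ projects by cost and hold an election in one random group. This loses a factor $O(\log m)$. We know of no better earlier guarantee.

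Our first and main contribution is that a constant factor suffices when ballots fit in the budget (Theorem~\ref{thm:main}). The mechanism, \emph{outside-price voting}, is randomized and never overspends. It is strategyproof in expectation, and its approximation ratio is at most $8$. The bound tends to $4$ as projects become small relative to the budget. The result holds for any public valuation of the projects, and sincere voting stays optimal if voters attach private intensities to the projects that they approve.

Our second contribution explains why such a mechanism must differ from the usual ones. Deterministic strategyproof mechanisms have ratio $\Omega(\sqrt m)$ (Theorem~\ref{thm:det}). When voters count their funded projects, randomized strategyproof mechanisms that see only the number of votes for each project have ratio $\Omega(\log m)$ (Theorem~\ref{thm:tally}). Hence no extension of score voting to unequal costs improves on the standard remedy by more than a constant. A mechanism has to use the information about which projects are approved together.

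Our third contribution removes the restriction on ballots. For $n$ voters who may approve any set and who count their funded projects, we obtain a mechanism that is strategyproof in expectation with ratio $O(\log\log nm)$ (Theorem~\ref{thm:approval}). We do not know whether a constant ratio is possible in this case.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:properties} gives the lower bounds and a property that implies strategyproofness. Section~\ref{sec:price} presents the mechanisms. The appendix contains the remaining proofs.

\section{Related Work}\label{sec:related}

Goel et al.~\cite{Goel} introduced knapsack voting and proved it strategyproof and welfare-maximizing for divisible projects, when utility is the money spent as the voter wished. Goyal, Sarmasarkar and Goel~\cite{GSG} extended strategyproofness to certain funding constraints, for projects of unit cost. Cohen et al.~\cite{CCDG}, also for unit costs, gave a sufficient condition called the Constrained Change Property (CCP) and used it to study score voting. Truthful division of a divisible budget is treated by Freeman et al.~\cite{FPPV}. For indivisible projects, Peters~\cite{Peters} showed that deterministic rules cannot combine weak forms of proportionality, efficiency and strategyproofness.

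We follow the approach of approximate mechanism design without money~\cite{PT}. Constant ratios are known for knapsack problems in which each item belongs to a single agent~\cite{DG,FJ,CKK}. In an election a project benefits many voters, and its score is itself produced by their reports. Bhaskar, Dani and Ghosh~\cite{BDG} design truthful randomized rules for ranked ballots. Their benchmark uses cardinal utilities that the ballots do not reveal, so their ratios are polynomial in $m$ and are not comparable with ours.

The closest technique comes from auctions with private interdependent values~\cite{EFGMM,EFMM}. There, a bidder competes against ``shadow values'' computed with her own signal erased, and a self-bounding inequality limits the total allocation. We borrow this scheme. In our setting there are no payments, the things selected are not the agents, and a whole set of voters is erased for each project. These sets overlap. It is the budget constraint on the ballots that supplies the required inequality.

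We also use standard tools. Scaling a fractional solution and implementing it exactly by a lottery is due to Lavi and Swamy~\cite{LS}, and was used without money in~\cite{DG}. Our rounding is systematic sampling~\cite{Madow}; Aziz et al.~\cite{ALSVW} give a similar rounding for Participatory Budgeting. The proof of Theorem~\ref{thm:tally} ends like the lower bound for online search~\cite{EFKT}, and the smoothing in Theorem~\ref{thm:approval} is in the spirit of the exponential mechanism~\cite{MT}.

\section{Preliminaries for budgeting problems}\label{sec:prelim}

There is a set $\V$ of $n$ voters and a set $\Ob$ of $m$ projects. The budget is normalized to $1$. Project $o$ has a \emph{weight} (its cost) $w(o)\in(0,1]$, and $w_{\max}$ is the largest weight. A set $S$ is \emph{feasible} if $w(S)=\sum_{o\in S}w(o)\le1$. We write $z_+=\max\{z,0\}$.

Each voter $v$ casts a ballot $b_v\subseteq\Ob$, and $\B=(b_v)_{v\in\V}$ is the profile. The \emph{supporters} of $o$ are $N_o=\{v:o\in b_v\}$, and $|N_o|$ is its \emph{tally}. We distinguish two types of ballots:
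\begin{itemize}
\item with \emph{knapsack ballots}, sincere and reported ballots are feasible sets (they need not exhaust the budget and may be empty);
\item with \emph{unrestricted ballots}, they are arbitrary sets.
\end{itemize}

Each project has a public value $s(o)>0$. A voter with sincere ballot $b_v^*$ has utility $\sum_{o\in S\cap b_v^*}s(o)$ for the outcome $S$. The case $s\equiv1$, which we call \emph{counting utilities}, is the approval model of~\cite{CCDG}. The case $s=w$, called \emph{cost utilities}, corresponds to~\cite{Goel}. The welfare of a group $T\subseteq\V$ in a given profile is
\[
\sw_T(S)=\sum_{v\in T}\ \sum_{o\in S\cap b_v}s(o),\qquad\text{and}\qquad \sw=\sw_\V .
\]

A \emph{mechanism} knows $n$, $w$ and $s$, and maps each profile to a lottery over feasible sets. It need not spend the whole budget. We denote by $x_o(\B)$ the probability that $o$ is funded.

\begin{definition}
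A mechanism is \emph{strategyproof} (in expectation) if, for every voter $v$, all ballots $b^*_v$ and $b_v$, and all ballots $\B_{-v}$ of the other voters,
\[
\sum_{o\in b_v^*}s(o)\,x_o(b_v^*;\B_{-v})\ \ge\ \sum_{o\in b_v^*}s(o)\,x_o(b_v;\B_{-v}).
\]
It has \emph{ratio} $\alpha$ if, in every profile, its expected welfare is at least $\sw(S)/\alpha$ for every feasible $S$.
\end{definition}

\begin{definition}
A mechanism is \emph{tally-based} if its funding probabilities depend on the profile only through $(|N_o|)_{o\in\Ob}$.
\end{definition}

Knapsack voting is tally-based. So is every score voting of~\cite{CCDG}, since it ranks the projects by applying a matrix to the vector of tallies.

It will be enough to construct fractional solutions, because of the following standard lemma.

\begin{lemma}\label{lem:round}
Let $\theta=\max\{1/2,\,1-w_{\max}\}$. If $y\in[0,1]^\Ob$ satisfies $\sum_o w(o)y_o\le1$, then one can compute in polynomial time a lottery over feasible sets that funds each $o$ with probability exactly $\theta y_o$.
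\end{lemma}

For counting utilities we will also round the weights. Let $k(o)$ be the largest power of two that is at most $\min\{1/w(o),m\}$, and let $c_o=1/k(o)$. Then $w(o)\le c_o\le 2w(o)+2/m$, so
\begin{equation}\label{eq:rounded}
\sum_{o\in S}c_o\le4\qquad\text{for every feasible }S.
\end{equation}

\section{Properties of strategyproof budgeting mechanisms}\label{sec:properties}

Table~\ref{tab:results} collects the bounds. A mechanism for unrestricted ballots is also one for knapsack ballots, so we prove the lower bounds for knapsack ballots.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
Mechanisms & Knapsack ballots & Unrestricted ballots\\\hline\hline
deterministic & \multicolumn{2}{c|}{$\Omega(\sqrt m)$ (Theorem~\ref{thm:det})}\\\hline
randomized, tally-based & \multicolumn{2}{c|}{$\Theta(\log m)$ (Theorem~\ref{thm:tally}, Proposition~\ref{prop:base})}\\\hline
randomized & between $2$ and $8$ & $O(\log\log nm)$\\
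 & (Theorems~\ref{thm:det} and~\ref{thm:main}) & (Theorem~\ref{thm:approval})\\\hline
\end{tabular}
\caption{Best worst-case ratio of a strategyproof mechanism, for counting utilities and arbitrary weights.}
\label{tab:results}
\end{table}

\begin{theorem}\label{thm:det}
Consider knapsack ballots with counting or cost utilities. For every integer $k\ge1$ there is an instance with $k^2+1$ projects and $k+1$ voters on which every deterministic strategyproof mechanism has ratio at least $k$, and every strategyproof mechanism has ratio at least $2k/(k+2)$.
\end{theorem}

\begin{proof}
Take one large project of weight $1$ and $k^2$ small projects of weight $1/k^2$. A group $G$ approves all the small projects, and the other voters approve the large one. We take $|G|=1$ for counting utilities and $|G|=k$ for cost utilities. In both cases the small projects together give $k$ times the welfare of the large one. Let $o$ be a small project with the largest funding probability $\xi$. A mechanism with ratio $\alpha$ satisfies $1/\alpha\le\xi+1/k$.

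Now let the members of $G$ switch to the ballot $\{o\}$, one at a time. By strategyproofness for the sincere ballot $\{o\}$, no switch lowers $x_o$. In the final profile the large project is therefore funded with probability at most $1-\xi$, although it gives $k$ times the welfare of $o$. Hence $1/\alpha\le1-\xi+1/k$.

For a deterministic mechanism $\xi\in\{0,1\}$, so $\alpha\ge k$. In general, adding the two inequalities gives $2/\alpha\le1+2/k$.
\end{proof}

The next proposition records what follows directly from knapsack voting and randomization.

\begin{proposition}\label{prop:base}
For unrestricted ballots, there are strategyproof tally-based mechanisms with ratio $2$ for cost utilities, and with ratio $4(1+\log_2m)$ for counting utilities.
\end{proposition}

Together with Theorem~\ref{thm:det}, this settles cost utilities. For counting utilities the logarithm cannot be removed by any use of the tallies.

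\begin{theorem}\label{thm:tally}
Consider knapsack ballots with counting utilities. For every integer $L\ge1$ there is an instance with $m=(4^L-1)/3$ projects and $n=2\cdot8^L$ voters on which every strategyproof tally-based mechanism has ratio at least $L/6$.
\end{theorem}

To go further we need a way to certify strategyproofness. CCP limits how the winning set reacts to a change in one ballot. We use a condition of the same kind on the funding probabilities.

\begin{definition}[Supporter Protection Property (SPP)]
A mechanism respects SPP if $x_o(b_v;\B_{-v})\ge x_o(b'_v;\B_{-v})$ for every voter $v$, all ballots $b_v$, $b_v'$, $\B_{-v}$, and every $o\in b_v$.
\end{definition}

In particular, the chances of a project do not depend on what else its supporters approve.

\begin{proposition}\label{prop:spp}
A mechanism respects SPP if and only if sincere voting maximizes expected utility for every assignment of private positive additive values to the projects of the sincere ballot. In particular, SPP implies strategyproofness.
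\end{proposition}

\begin{proof}
If SPP holds, multiply its inequalities by the values and add them. Conversely, give value $1$ to $o$ and value $\varepsilon$ to the other projects of $b_v$, and let $\varepsilon$ tend to $0$.
\end{proof}

\section{Outside-Price Voting}\label{sec:price}

We attach to each group of voters a \emph{price}, which measures the welfare per unit of money that the group can obtain. A project is funded to the extent that it beats the price of the voters who do not support it. The parameter $\beta\ge1$ will be an upper bound on the weight of a ballot, so $\beta=1$ for knapsack ballots.

\begin{definition}[Outside-price voting]
For $T\subseteq\V$ and $o\in\Ob$, let
\[
\lambda(T)=\max_{S\subseteq\Ob}\frac{\sw_T(S)}{\beta+w(S)},
\qquad
\rho_o=\frac{s(o)\,|N_o|}{w(o)} .
\]
Set $y_o=0$ if $N_o=\emptyset$, and otherwise
\[
y_o=\frac1{2\beta}\left(1-\frac{\lambda(\V\setminus N_o)}{\rho_o}\right)_+ .
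\]
The mechanism applies Lemma~\ref{lem:round} to $y$.
\end{definition}

\noindent\textbf{Example:} A town considers a pool, a playground, a mural and a row of trees, with weights $1,\frac12,\frac14,\frac14$. Take $s\equiv1$ and $\beta=1$. Three voters approve the pool, two approve the playground and the trees, and four approve the mural and the trees. Then $\rho=(3,4,16,24)$. The prices of the non-supporters are $(\frac{20}3,\frac{16}3,\frac{28}{11},\frac32)$, so $y=(0,0,\frac{37}{88},\frac{15}{32})$. A supporter of the mural cannot help it by withdrawing her vote for the trees, since her ballot plays no part in the price $\frac{28}{11}$.

\subsection{Knapsack ballots}

Each project faces its own price, and this price can be far below $\lambda(\V)$. The main point is to show that the projects cannot all profit from this at once.

\begin{lemma}\label{lem:main}
Suppose that $w(b_v)\le\beta$ for every voter $v$. Then $\sum_ow(o)y_o\le1$, and
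\[
\sum_o s(o)|N_o|\,y_o\ \ge\ \frac{\sw(S)}{4\beta}\qquad\text{for every $S$ with }w(S)\le\beta .
\]
\end{lemma}

\begin{proof}
Let $\lambda=\lambda(\V)$, and let $S^*$ attain the maximum in its definition. If $\lambda=0$, all ballots are empty and there is nothing to prove. Assume $\lambda>0$. We have $\sw(S)-\lambda w(S)\le\beta\lambda$ for all $S$, with equality at $S^*$. Since $\sw(S)-\lambda w(S)=\sum_{o\in S}w(o)(\rho_o-\lambda)$, this gives
\begin{equation}\label{eq:surplus}
\sum_ow(o)(\rho_o-\lambda)_+=\beta\lambda .
\end{equation}

\emph{Budget.} Let $\pi_v=\sw_{\{v\}}(S^*)/\sw(S^*)$ be the share of voter $v$ in the welfare of $S^*$, and let $\delta_o=\sum_{v\in N_o}\pi_v\in[0,1]$. Using $S^*$ in the definition of the price, we get
\[
\lambda(\V\setminus N_o)\ge(1-\delta_o)\lambda .
\]
The shares sum to $1$, so the bound on the ballots yields
\begin{equation}\label{eq:count}
\sum_ow(o)\delta_o=\sum_v\pi_v\,w(b_v)\le\beta .
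\end{equation}
For every $o$ with $N_o\ne\emptyset$,
\[
2\beta y_o\le\left(1-\frac{(1-\delta_o)\lambda}{\rho_o}\right)_+
\le\delta_o+(1-\delta_o)\left(1-\frac\lambda{\rho_o}\right)_+
\le\delta_o+\frac{(\rho_o-\lambda)_+}{\lambda}.
\]
Multiply by $w(o)$ and sum. By \eqref{eq:surplus} and \eqref{eq:count}, $2\beta\sum_ow(o)y_o\le2\beta$.

\emph{Welfare.} Removing voters cannot raise the price, so $2\beta\rho_oy_o\ge(\rho_o-\lambda)_+$. By \eqref{eq:surplus},
\[
\sum_os(o)|N_o|y_o=\sum_ow(o)\rho_oy_o\ge\frac\lambda2 .
\]
If $w(S)\le\beta$, then $\sw(S)\le\lambda(\beta+w(S))\le2\beta\lambda$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
For knapsack ballots, arbitrary weights and arbitrary public values, outside-price voting with $\beta=1$ always funds a feasible set, respects SPP, and has ratio
\[
\frac4\theta=\min\left\{8,\ \frac4{1-w_{\max}}\right\}.
\]
In particular it is strategyproof. It is anonymous, and for rational data its lottery can be computed in polynomial time.
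\end{theorem}

\begin{proof}
Feasibility and the ratio follow from Lemmas~\ref{lem:round} and~\ref{lem:main}. The factor $\theta$ does not depend on the ballots, so it is enough to check SPP for $y$.

Let $o\in b_v$, and suppose that $v$ reports $b_v'$ instead. If $o\in b_v'$, neither $N_o$ nor the ballots of $\V\setminus N_o$ change, and $y_o$ stays the same. If $o\notin b'_v$, then $\rho_o$ decreases and $v$ joins the non-supporters, which cannot lower their price. So $y_o$ does not increase.

The definition is symmetric in the voters. Finally, the argument for \eqref{eq:surplus} shows that $\lambda(T)$ is attained by the set of projects with $\sw_T(\{o\})/w(o)>\lambda(T)$. It can thus be found by sorting the projects by this quotient and trying every prefix.
\end{proof}

\subsection{Several constraints}

An organizer may wish to impose further conditions, such as the limit of one sports project that motivates score voting in~\cite{CCDG}. Suppose that there are $d$ constraints $\sum_{o\in S}w_i(o)\le1$, with $w_i(o)\in[0,1]$, and that every project has a positive weight in at least one of them. Call a set feasible if it satisfies all of them.

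\begin{corollary}
With $d$ such constraints, arbitrary public values and feasible ballots, there is a polynomial-time mechanism that respects SPP and has ratio $8d$.
\end{corollary}

\begin{proof}
Put $w(o)=\max_iw_i(o)$. A feasible set has $w(S)\le d$, and a set with $w(S)\le1$ is feasible. Use outside-price voting with $\beta=d$. Lemmas~\ref{lem:round} and~\ref{lem:main} give the ratio, and the proof of SPP above holds for every $\beta$.
\end{proof}

\subsection{Unrestricted ballots}\label{sec:unrestricted}

Without a bound on the ballots, SPP is too strong.

\begin{proposition}
With unrestricted ballots, one voter and $m$ projects of weight $1$, every mechanism that respects SPP has ratio at least $m$.
\end{proposition}

\begin{proof}
If the ratio is $\alpha$, the ballot $\{o\}$ gives $x_o\ge1/\alpha$. By SPP, the ballot $\Ob$ gives $x_o\ge1/\alpha$ for every $o$. Only one project can be funded, so $m/\alpha\le1$.
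\end{proof}

We therefore protect a project only from the votes of its supporters for \emph{more expensive} projects. Their other votes may still harm it. We make sure that this harm is smaller than the benefit of those votes, by letting the supply of money grow slowly with the price.

We work with counting utilities and the rounded weights $c_o=1/k(o)$. Let
\[
p=\max\{64,\lceil4\ln(2nm)\rceil\},\qquad h=\lceil8\log_2p\rceil,\qquad K=2^h\ge p^8 .
\]
Let $\sigma(u)=1/(1+e^{p(1-u)})$ and $\chi(z)=\min\{1,(1-z)_+\}$. We use two truncations of $\sigma$:
\[
f(u)=\sigma(0)+\int_0^u\sigma'(z)\chi(z-2)\,dz,\qquad
g(u)=\sigma(0)+\int_0^u\sigma'(z)\chi(z-4)\,dz .
\]
Thus $f=\sigma$ on $[0,2]$ and $f$ is constant on $[3,\infty)$, while $g=\sigma$ on $[0,4]$ and $g$ is constant on $[5,\infty)$. The mechanism proceeds as follows.
\begin{enumerate}
\item Draw a residue modulo $h$ uniformly at random. Keep the set $C$ of projects $o$ for which $\log_2k(o)$ has this residue. In $C$, two values of $k$ are equal or differ by a factor at least $K$.
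\item For a vector $r\in\mathbb R_{\ge0}^C$, define the price $\mu(r)$ as the unique $\mu>0$ such that
\begin{equation}\label{eq:clear}
\sum_{l\in C}c_l\,f(r_l/\mu)=2+\frac{\ln\mu}p .
\end{equation}
\item Let $\rho_l=k(l)|N_l|$. For $o\in C$, define the \emph{view} $r^o$ of $o$ by
\[
r^o_l=\begin{cases}k(l)\,|N_l| &\text{if }k(l)\ge k(o),\\ k(l)\,|N_l\setminus N_o|&\text{if }k(l)<k(o).\end{cases}
\]
\item Set $y_o=\frac1{12}\,g\bigl(\rho_o/\mu(r^o)\bigr)$ for $o\in C$, and $y_o=0$ otherwise. Apply Lemma~\ref{lem:round}.
\end{enumerate}

\begin{theorem}\label{thm:approval}
For unrestricted ballots, counting utilities and arbitrary weights, this mechanism always funds a feasible set, is strategyproof, and has ratio $240h=O(\log\log nm)$.
\end{theorem}

The instances of Theorem~\ref{thm:tally} have $n=O(m^{3/2})$, so this is an exponential improvement over all strategyproof tally-based mechanisms. The improvement is asymptotic, and we have not optimized the constant. The probabilities are real numbers defined by \eqref{eq:clear}, and we make no claim about sampling them exactly with finite precision.

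\section{Conclusion and perspectives}

With knapsack ballots, indivisibility and unequal costs do not prevent strategyproof Participatory Budgeting from achieving a constant fraction of the optimal welfare. For counting utilities, this requires both randomization and information beyond the tallies. The budget constraint on the ballots is what allows each project to be shielded from all the other votes of its supporters, through inequality~\eqref{eq:count}.

Several questions remain. The best ratio for knapsack ballots and counting utilities lies between $2$ and $8$. For unrestricted ballots we have neither a constant ratio nor an unbounded lower bound. Our mechanisms can leave much of the budget unspent, and spending the remainder could destroy their incentives. It would be useful to know whether a constant ratio is compatible with exhaustive outcomes, or with strategyproofness for every realization of the random choices.

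\appendix
\section{Appendix: omitted proofs}

\subsection{Proofs of Sections~\ref{sec:prelim} and~\ref{sec:properties}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $z\in[0,1]^\Ob$. Order the projects by nonincreasing weight, and give them consecutive half-open intervals of lengths $z_o$, starting at $0$. Draw $U$ uniformly in $[0,1)$. Let $R_0$ contain the project whose interval contains $U$, if there is one. Let $R_1$ contain the projects whose intervals contain one of $U+1,U+2,\dots$ These sets are disjoint, and $\Pr[o\in R_0\cup R_1]=z_o$.

Let $\omega(t)$ be the weight of the project whose interval contains $t$, and $0$ if there is none. This function is nonincreasing, so
\[
w(R_1)=\sum_{i\ge1}\omega(U+i)\le\int_0^\infty\omega(t)\,dt=\sum_ow(o)z_o,
\qquad w(R_0)\le w_{\max}.
\]
If $\theta=1/2$, take $z=y$ and output $R_0$ or $R_1$ with equal probability. Otherwise take $z=(1-w_{\max})y$ and output $R_0\cup R_1$. In both cases the output is feasible and has the required probabilities. The pair $(R_0,R_1)$ changes at most $m$ times as $U$ ranges over $[0,1)$, so the lottery can be listed explicitly.
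\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
We first recall the argument for fractional knapsack voting. Order the projects by nonincreasing tally, with fixed tie-breaking, and spend the budget in this order, possibly funding the last project in part. Let $z_o$ be the amount spent on $o$. An additional vote for $o$ does not decrease $z_o$, does not increase any other amount, and leaves the total unchanged. Hence $\sum_{o\in b_v^*}z_o$ does not decrease when $v$ adds a project of $b_v^*$ to her ballot or removes a project outside $b_v^*$. So the sincere ballot maximizes this sum.

For cost utilities, apply Lemma~\ref{lem:round} to $y_o=z_o/w(o)$. The expected utility of $v$ is $\theta\sum_{o\in b_v^*}z_o$, so the mechanism is strategyproof. The vector $y$ maximizes the welfare among fractional solutions, so the ratio is $1/\theta\le2$.

For counting utilities, draw $k$ uniformly among the powers of two in $[1,m]$. Among the projects with $k(o)=k$, fund the $k$ with the highest tallies, or all of them if there are fewer. This is the rule above with weights $1/k$, so it is feasible and strategyproof. By \eqref{eq:rounded}, an optimal set contains at most $4k$ of these projects, so we obtain at least a quarter of their welfare. There are at most $1+\log_2m$ choices of $k$.
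\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tally}]
For $1\le\ell\le L$, let $O_\ell$ be a group of $k_\ell=4^{L-\ell}$ projects of weight $1/(2k_\ell)$. The union of any two groups is feasible. For $1\le j\le L$, let $P_j$ be the tally vector in which the projects of $O_\ell$ have $8^\ell$ votes if $\ell\le j$, and no votes otherwise. Let $z_\ell^j$ be the average funding probability in $O_\ell$ at $P_j$.

Fix $\ell<j$. Go from $P_{j-1}$ to $P_j$ by adding one vote to all the projects of $O_j$ at each step. Since $\sum_{i\le L}8^i\le n$, the tallies before a step are realized by a profile in which each voter approves one group or nothing. In this profile some voter approves $O_\ell$. If her sincere ballot is $O_\ell\cup O_j$, reporting it performs the step. By strategyproofness, the expected number of funded projects in $O_\ell\cup O_j$ does not decrease. This number depends only on the tallies, so we can chain the steps. We obtain $k_\ell z_\ell^{j-1}\le k_\ell z_\ell^j+k_jz_j^j$, that is,
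\[
z_\ell^{j-1}\le z_\ell^j+4^{\ell-j}z_j^j .
\]
It follows that, for all $j\ge\ell$,
\[
z_\ell^j\le\zeta_\ell:=z_\ell^L+\sum_{i=\ell+1}^L4^{\ell-i}z_i^i .
\]
Each group has weight $1/2$, so feasibility at $P_L$ gives $\sum_\ell z_\ell^L\le2$. Therefore
\[
\sum_\ell\zeta_\ell\le2+\frac13\sum_iz_i^i\le2+\frac13\sum_i\zeta_i,
\qquad\text{so}\qquad\sum_\ell\zeta_\ell\le3 .
\]
At $P_j$, a group $O_\ell$ with $\ell\le j$ has welfare $8^\ell k_\ell=4^L2^\ell$. Comparing the mechanism with the feasible set $O_j$, a ratio $\alpha$ requires $1/\alpha\le\sum_{\ell\le j}2^{\ell-j}\zeta_\ell$. Summing over $j$ gives $L/\alpha\le2\sum_\ell\zeta_\ell\le6$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:unrestricted}}

Fix the set $C$. All projects below belong to $C$. We have $m\le e^{p/4}$, and the identity $\sigma'=p\sigma(1-\sigma)$ gives
\begin{equation}\label{eq:sigma}
\sigma'\le p\sigma,\qquad|\sigma''|\le p\sigma',\qquad\sigma'(u)\le pe^{-p|u-1|} .
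\end{equation}
In particular $\sigma'(u')\le e^{p|u'-u|}\sigma'(u)$ for all $u,u'$. The functions $f$ and $g$ are positive, nondecreasing and continuously differentiable. They satisfy
\[
f\le g\le\min\{1,2f\},\qquad f'\le\sigma',\qquad g'\le\sigma',\qquad f'\le pf .
\]
Also $f(u)\ge1/2$ for $u\ge1$, and $f(u)\le e^{-p/2}$ for $u\le1/2$.

The left side of \eqref{eq:clear} is bounded and nonincreasing in $\mu$, while the right side increases strictly from $-\infty$ to $\infty$. So $\mu(r)$ is well defined and nondecreasing in $r$. By the implicit function theorem it is continuously differentiable, with
\begin{equation}\label{eq:deriv}
\frac{\partial\ln\mu}{\partial r_q}=\frac{c_q\,f'(r_q/\mu)}{\mu\,D(r)},
\qquad
D(r)=\frac1p+\sum_lc_l\,\frac{r_l}\mu\,f'\!\left(\frac{r_l}\mu\right).
\end{equation}
Put $\kappa=1/(256p^3)$.

\begin{lemma}\label{lem:stable}
Let $\rho\in[0,nm]^C$, $\lambda=\mu(\rho)$ and $u_l=\rho_l/\lambda$.
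\begin{enumerate}
\item[(i)] $\sum_lc_lf(u_l)\le3$.
\item[(ii)] Suppose that $r\ge0$ satisfies $\rho_l-5\lambda/K\le r_l\le\rho_l$ for all $l$. Then $e^{-\kappa}\lambda\le\mu(r)\le\lambda$, and $|r_l/\mu(r)-u_l|\le\kappa$ for every $l$ with $u_l\le5$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\lambda\ge2nm$, the left side of \eqref{eq:clear} is at most $me^{-p/2}\le1$ and the right side exceeds $2$. So $\lambda<2nm$, and the right side is at most $3$. This proves (i).

For (ii), monotonicity gives $\mu(r)\le\lambda$. Using $f'\le pf$ and then (i),
\[
2+\frac{\ln\mu(r)}p\ \ge\ \sum_lc_lf(r_l/\lambda)\ \ge\ e^{-5p/K}\sum_lc_lf(u_l)\ \ge\ 2+\frac{\ln\lambda}p-\frac{15p}K .
\]
Hence $\mu(r)\ge e^{-\tau}\lambda$ with $\tau=15p^2/K$. If $u_l\le5$, then
\[
-\frac5K\le\frac{r_l}{\mu(r)}-u_l\le5(e^\tau-1)\le10\tau .
\]
Finally, $5/K\le10\tau\le150/p^6\le\kappa$ because $p\ge64$.
\end{proof}

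\begin{proof}[Proof of Theorem~\ref{thm:approval}]
Throughout the proof we write
\[
\lambda=\mu(\rho),\qquad u_l=\rho_l/\lambda,\qquad\lambda_o=\mu(r^o),\qquad u_l^o=r_l^o/\lambda_o .
\]
If $k(l)<k(o)$, then $k(l)\le k(o)/K$. Therefore
\begin{equation}\label{eq:view}
0\le\rho_l-r_l^o\le\rho_o/K\qquad\text{for all }l,o .
\end{equation}
In particular $\lambda_o\le\lambda$, and Lemma~\ref{lem:stable}(ii) applies to $r^o$ whenever $u_o\le5$.

\medskip\noindent\emph{Budget.}
If $u_o>5$, then $g(u_o^o)\le1\le2f(u_o)$. Otherwise $g(u_o^o)\le2f(u_o^o)\le2e^{p\kappa}f(u_o)\le4f(u_o)$. By Lemma~\ref{lem:stable}(i), $\sum_oc_oy_o\le1$. Since $w(o)\le c_o$, Lemma~\ref{lem:round} applies.

\medskip\noindent\emph{Welfare.}
Let $F=\sum_o|N_o|f(u_o)=\sum_oc_o\rho_of(u_o)$. Since $y_o\ge f(u_o)/12$, the expected welfare given $C$ is at least $F/24$. The projects with $u_o\ge1$ have total welfare at most $2F$.

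If $\lambda\le1$, these include every project of $C$ that has a supporter. If $\lambda>1$, then $\sum_oc_of(u_o)\ge2$. The projects with $u_o<1/2$ contribute at most $me^{-p/2}\le1$ to this sum, so $F\ge\lambda/2$. By \eqref{eq:rounded}, the projects of a feasible set with $u_o<1$ then have total welfare at most $4\lambda\le8F$.

In both cases $\sw(S\cap C)\le10F$ for every feasible $S$. Averaging over the $h$ choices of $C$ gives the ratio $240h$.

\medskip\noindent\emph{Strategyproofness.}
We prove it for each $C$. Fix a voter and the ballots of the others. Let $A$ be the part of her sincere ballot in $C$, and let $M_l$ be the set of other voters who approve $l$. For $a\in[0,1]^C$, define
\[
\rho_l=k(l)(|M_l|+a_l),\qquad
r_l^o=\begin{cases}\rho_l&\text{if }k(l)\ge k(o),\\
k(l)\bigl(|M_l\setminus M_o|+a_l(1-a_o)\bigr)&\text{if }k(l)<k(o).\end{cases}
\]
When $a$ is the indicator vector of her report, these are the quantities used by the mechanism, and her expected utility is $\frac\theta{12}U(a)$, where
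\[
U(a)=\sum_{o\in A}g(u_o^o).
\]
For every $a$ we still have $\rho\in[0,nm]^C$. Inequality \eqref{eq:view} also remains true, because $|M_l\cap M_o|+a_la_o\le|M_o|+a_o$.

We move from an arbitrary report to the sincere one without decreasing $U$. First lower to $0$ the coordinates outside $A$. For $o\in A$, this leaves $\rho_o$ unchanged and can only lower $r^o$, so $U$ does not decrease. Then raise to $1$ the missing coordinates of $A$, one at a time, in order of nonincreasing $k$. It remains to show that $\partial U/\partial a_q\ge0$ while the coordinate $q\in A$ is being raised.

At that time, every $o\in A$ with $k(o)>k(q)$ has $a_o=1$, so its term does not depend on $a_q$. Let $P=\{o\in A:k(o)\le k(q)\}$. For $o\in P$, the coordinate $r_q^o=\rho_q$ grows at rate $k(q)=1/c_q$. The other coordinates of $r^o$ are constant if $o\ne q$, and nonincreasing if $o=q$. By \eqref{eq:deriv},
\[
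\frac{\partial\ln\lambda_o}{\partial a_q}\le\frac{f'(u_q^o)}{\lambda_oD(r^o)} .
\]
Since $1\le k(q)c_o$ for $o\in P$, we obtain
\begin{equation}\label{eq:marginal}
\frac1{k(q)}\,\frac{\partial U}{\partial a_q}\ \ge\ \frac{g'(u_q^q)}{\lambda_q}
-\sum_{o\in P}\frac{c_o\,u_o^o\,g'(u_o^o)}{D(r^o)}\cdot\frac{f'(u_q^o)}{\lambda_o}.
\end{equation}

Let $Q$ be the set of $o\in P$ whose term in this sum is nonzero. If $Q$ is empty we are done. For $o\in Q$ we have $u_o\le u_o^o<5$ and $u_q\le u_q^o<3$. So Lemma~\ref{lem:stable}(ii) applies to both $r^o$ and $r^q$. It gives $u_q^q\le4$, hence $g'(u_q^q)=\sigma'(u_q^q)$. It also gives $|u_q^o-u_q^q|\le2\kappa$ and $\lambda_o\ge e^{-\kappa}\lambda_q$. Therefore
\[
\frac{f'(u_q^o)}{\lambda_o}\le e^{3p\kappa}\,\frac{g'(u_q^q)}{\lambda_q}.
\]
Put $\varphi(u)=u\sigma'(u)$. By \eqref{eq:marginal}, it is now enough to prove
\begin{equation}\label{eq:goal}
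\sum_{o\in Q}\frac{c_o\,\varphi(u_o^o)}{D(r^o)}\le e^{-3p\kappa}.
\end{equation}

Let $I=\{l:u_l\le3/2\}$ and $E=\sum_{l\in I}c_l\varphi(u_l)$. By \eqref{eq:sigma} and Lemma~\ref{lem:stable}(i), $\sum_{l\in I}c_l\sigma'(u_l)\le3p$, so $E\le9p/2$. On $[0,2]$ we have $|\varphi'|\le3p\sigma'$. Thus, for $l\in I$ and $u'\ge0$ with $|u'-u_l|\le\kappa$,
\[
|\varphi(u')-\varphi(u_l)|\le3p\kappa\,e^{p\kappa}\sigma'(u_l)\le6p\kappa\,\sigma'(u_l).
\]
Summed over $I$ with the weights $c_l$, these errors are at most $18p^2\kappa\le1/(8p)$.

For $o\in Q$ and $l\in I$, we have $|u_l^o-u_l|\le\kappa$, and so $f'(u_l^o)=\sigma'(u_l^o)$. Keeping only the terms of $I$ in $D(r^o)$, we get
\[
D(r^o)\ge E+\frac7{8p}.
\]
For $o\in Q\setminus I$, we have $3/2<u_o^o<5$. By \eqref{eq:sigma}, these projects contribute at most $5mpe^{-p/2}\le5pe^{-p/4}\le1/(8p)$ to $\sum_{o\in Q}c_o\varphi(u_o^o)$. Hence
\[
\sum_{o\in Q}c_o\varphi(u_o^o)\le E+\frac2{8p}.
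\]
Since $E+7/(8p)\le5p$, the left side of \eqref{eq:goal} is at most
\[
1-\frac{5/(8p)}{E+7/(8p)}\ \le\ 1-\frac1{8p^2}\ \le\ 1-3p\kappa\ \le\ e^{-3p\kappa}.
\]
This proves \eqref{eq:goal} and completes the proof.
\end{proof}

\end{document}
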